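\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\title{How short can the proofs for zero-in paging be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peserico and Scquizzato showed that online paging ceases to be competitive when newly computed pages enter memory for free. On beam searches that retain $m$ random solutions per generation, no online algorithm with a fixed memory size, even a randomized one, is competitive against the offline optimum with $3m+1$ pages. We prove their theorem, for the same sequences and the whole parameter range, by counting the pages that are still needed and the pages that have been thrown away. Yao's principle and the generation-by-generation offline schedule are not needed. The original proof is already short and rests on the same obstruction, so this saving is modest.

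The saving is larger for their other central result, the exact $(h,k)$-competitive ratio $1+\frac{1-\epsilon}{\epsilon}\frac{h-1}{k}$ when hits cost $\epsilon>0$ and the adversary sees the algorithm's memory. We derive it by subtracting, instead of dividing, the two classical fault counts of Sleator and Tarjan. The free pages then cancel.
\end{abstract}

\section{Introduction}
\label{sec:intro}
This note gives a simpler proof of the main theorem of Peserico and Scquizzato~\cite[Theorem~2]{PS}: if newly computed pages incur no cold miss, then on beam searches with $m$ random parents per generation no online algorithm, whatever its memory size, is competitive against the offline optimum with $3m+1$ pages. Theirs is the only earlier proof we know of. Sections~\ref{sec:paging} and~\ref{sec:zeroin} recall the background and the model. Section~\ref{sec:offline} gives a one-line offline rule that applies to every request sequence. Section~\ref{sec:online} proves the main theorem and compares the proof with the original. Section~\ref{sec:fullcost}, on which the main theorem does not depend, reuses the offline rule to replace the longest proof in~\cite{PS}, that of the tight Full-Cost ratio against adaptive adversaries. Section~\ref{sec:end} sums up. None of our proofs invokes an outside result.

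\section{Paging}
\label{sec:paging}
A paging algorithm with memory $k$ serves a request sequence $\sigma=p_1,\dots,p_n$ by choosing sets of pages $C_1,\dots,C_n$ with $p_t\in C_t$ and $|C_t|\le k$, starting from $C_0=\emptyset$. At step $t$ it \emph{loads} the pages of $C_t\setminus C_{t-1}$ and \emph{evicts} those of $C_{t-1}\setminus C_t$; prefetching is allowed. It is \emph{online} if $C_t$ is determined by $p_1,\dots,p_t$ and by its coin tosses, if any. Its $(h,k)$-\emph{competitive ratio} is at most $\rho$ if its expected cost never exceeds $\rho$ times that of the optimal offline algorithm OPT with memory $h\le k$, plus a constant independent of the sequence.

When every load costs $1$, Sleator and Tarjan~\cite{ST} proved that the best deterministic ratio is $\frac{k}{k-h+1}$, and Young~\cite{Young} extended their upper bound to all conservative algorithms. Torng~\cite{Torng} studied the variant in which hits have a cost too, where the number of requests in a phase enters the analysis. Section~\ref{sec:fullcost} borrows from all three works.

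\section{Zero-in paging}
\label{sec:zeroin}
In the model of~\cite{PS}, a set $Z$ of \emph{zero-in} pages is fixed and announced in advance. It stands for data produced by the computation itself. The first load of each page of $Z$ is free, and every other load is a \emph{fault}, of cost $1$. In particular, a second load of any page is a fault. We write $c^k_{ALG}(\sigma)$ for the number of faults of ALG with memory $k$ on $\sigma$, omitting $\sigma$ when it is clear.

\section{Offline zero-in paging}
\label{sec:offline}
Call a page \emph{live} from its first request to its last, both included. The notion is the usual one from register allocation (see, e.g.,~\cite{Chaitin}), where the following observation is folklore.

\begin{lemma}
\label{lem:live}
If at most $h$ pages are live at each step, then $c^h_{OPT}$ is at most the number of distinct requested pages outside $Z$.
\end{lemma}
\begin{proof}
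Let $C_t$ be the set of pages live at step $t$. Only requested pages are loaded, each once.
\end{proof}

\section{Online zero-in paging}
\label{sec:online}
We first recall the sequences $\sigma_\ell(m,M)$, with $1\le m\le M$, by which~\cite{PS} models beam searches and genetic algorithms. The pages form disjoint sets: $m$ \emph{inputs} $P_0$, at most $m$ \emph{scratch} pages $R$, and \emph{solutions} $S_i=\{s_i^1,\dots,s_i^M\}$ for $1\le i\le\ell$. The sequence consists of $\ell$ \emph{generations}. Generation $i$ consists of blocks $\sigma_i^1,\dots,\sigma_i^M$, where
\[
\sigma_i^j \text{ is a word over } P_{i-1}\cup R\cup\{s_i^j\}.
\]
For $1\le i<\ell$, the set $P_i$ of \emph{parents} is a uniformly random $m$-subset of $S_i$. We put $P_\ell=\emptyset$.

We spell out three conventions that are implicit in the description in~\cite{PS} and are used in the proof given there. The block $\sigma_i^j$ does request the solution $s_i^j$ that it computes. Generation $i+1$ does request each of its parents, the pages of $P_i$. Finally, $P_i$ is drawn afresh: it is independent of the pair formed by the first $i$ generations and the algorithm's coins. The blocks are otherwise arbitrary.

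\begin{theorem}
\label{thm:online}
Let $Z$ contain all scratch pages and solutions, and let ALG be any online algorithm, possibly randomized, with any memory size $k$. On $\sigma_\ell(m,M)$,
\begin{equation}
\label{eqn:main}
c^{3m+1}_{OPT}\le m \quad\text{always,}
\qquad\text{and}\qquad
\E\, c^k_{ALG}\ \ge\ \frac{m}{M}\,(\ell-1)(M-k).
\end{equation}
Hence, for all $\alpha,\beta\ge0$, if $M\ge 2k$ and $\ell>1+2(\alpha+\beta)$, then
\[
\E\, c^k_{ALG}\ >\ \alpha+\beta\, c^{3m+1}_{OPT}.
\]
\end{theorem}

\begin{proof}
A solution is requested only in its own block and, if it is a parent, in the next generation. So the pages live during $\sigma_i^j$ lie in $P_{i-1}\cup P_i\cup R\cup\{s_i^j\}$, and Lemma~\ref{lem:live} gives the first bound.

For $i<\ell$, call a page of $S_i$ \emph{dropped} if it is not in ALG's memory when generation $i$ ends. At least $M-k$ pages of $S_i$ are dropped, and which ones they are is independent of $P_i$. Every dropped parent must be loaded a second time, so
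\[
\E\, c^k_{ALG}
\ \ge\ \E\,\#\{\text{dropped parents}\}
\ =\ \frac mM\,\E\,\#\{\text{dropped pages}\}
\ \ge\ \frac mM\,(\ell-1)(M-k).
\]
In the stated range this is at least $m(\ell-1)/2>m(\alpha+\beta)\ge\alpha+\beta m$.
\end{proof}

The range in~\cite[Theorem~2]{PS} is $M,\ell>\max\{2k,\,4\alpha+1,\,4\beta+1\}$, which is contained in ours. Moreover, \eqref{eqn:main} shows that the ratio is unbounded in $\ell$ as soon as $M>k$.

The sequences, the four groups of pages that account for $3m+1$, and the insight that a small memory cannot anticipate random parents are all due to Peserico and Scquizzato. Two things have changed. On the offline side, they design a schedule for these sequences and check that each generation leaves in memory what the next one needs. Here the schedule is correct by definition, and only its size has to be checked. On the online side, they restrict to deterministic algorithms, estimate the number of resident parents, and return to randomized algorithms through Yao's principle. Here the count of dropped pages holds in every run, and each dropped page has expected price at least $m/M$, so a single computation covers all algorithms.

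\section{Tight Full-Cost bounds}
\label{sec:fullcost}
Fix $1\le h\le k$ and $0<\epsilon\le1$. In Full-Cost analysis every request costs $\epsilon$ and every fault a further $1-\epsilon$. The total on a sequence of length $n$ is
\[
f^k_{ALG}=\epsilon n+(1-\epsilon)\,c^k_{ALG},
\]
so the same offline schedule minimizes $f$ and $c$. As in~\cite{PS}, the lower bound is for an \emph{adaptive} adversary, which sees ALG's memory before choosing each request; OPT serves the resulting sequence offline. The upper bound is for the following class, which~\cite{PS} takes from~\cite{Young}.

\begin{definition}
An algorithm with memory $k$ is \emph{conservative} if it makes at most $k$ evictions during any run of consecutive requests to at most $k$ distinct pages.
\end{definition}

Examples are LRU, FIFO, CLOCK and FWF~\cite{PS,Young}. The proof in~\cite{PS} tracks the number of zero-in pages in each phase and maximizes a ratio over that number and the phase length. We bound the \emph{difference} of the two fault counts instead, from which $Z$ disappears. The phase argument is that of~\cite{ST}. For $h=k$ and $Z=\emptyset$, a difference bound of this kind appears in relative interval analysis~\cite[Proposition~1]{BGL}.

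\begin{lemma}
\label{lem:upper}
If ALG is conservative, then for every $Z$ and every sequence of length $n\ge1$,
\[
c^k_{ALG}-c^h_{OPT}\ \le\ \frac{h-1}{k}\,n+2k.
\]
\end{lemma}
\begin{proof}
Cut the sequence greedily into $N$ maximal \emph{phases} of at most $k$ distinct pages each, so that $n\ge(N-1)k$. Let $z$ be the number of distinct requested pages in $Z$.

ALG makes at most $Nk$ evictions, hence at most $(N+1)k$ loads. At least $z$ of these are free.

If a phase other than the last begins with page $q$, then the following requests, through the first one of the next phase, involve $k$ distinct pages other than $q$. Just after serving that first request to $q$, OPT holds at most $h-1$ of them. These $N-1$ stretches are disjoint, so OPT makes at least $(N-1)(k-h+1)$ loads of requested pages. At most $z$ of these are free.

Subtracting gives $c^k_{ALG}-c^h_{OPT}\le (N-1)(h-1)+2k$.
\end{proof}

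The adversary in~\cite{PS} works in three-part rounds of variable length, with a separate case for a round that never ends. It turns out that the fixed-length rounds of Sleator and Tarjan~\cite{ST} suffice, because every offline fault in their construction is a cold miss. We give the construction in full.

\begin{lemma}
\label{lem:lower}
Let all pages be zero-in. For every online ALG and every $r\ge1$, an adaptive adversary can produce a sequence of length $h+rk$ with $c^k_{ALG}\ge r(h-1)$ and $c^h_{OPT}=0$, whatever ALG's coin tosses.
\end{lemma}
\begin{proof}
Request a set $K_0$ of $h$ pages. Then, in round $i=1,\dots,r$:
\begin{itemize}
\item[(a)] request a set $F_i$ of $k-h+1$ new pages, the last of which we call $q_i$;
\item[(b)] $h-1$ times, request one of the $k+1$ pages of $K_{i-1}\cup F_i$ that is not in ALG's memory.
\end{itemize}
Let $K_i$ be any $h$-subset of $K_{i-1}\cup F_i$ that contains $q_i$ and the pages requested in (b).

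Each request in (b) makes ALG load a page it has loaded before, so $c^k_{ALG}\ge r(h-1)$.

Every request after part (a) of round $i$ is to a page of $K_i\cup F_{i+1}\cup\dots\cup F_r$. Thus the pages live during (b) lie in $K_i$. Part (a) contains only first requests, so at each of its steps the live pages other than the one being requested lie in $K_i\setminus\{q_i\}$. At most $h$ pages are ever live, and Lemma~\ref{lem:live} gives $c^h_{OPT}=0$.
\end{proof}

Together, the two lemmas give~\cite[Theorem~4]{PS}.

\begin{theorem}
\label{thm:fullcost}
In zero-in paging under Full-Cost analysis, every conservative algorithm has $(h,k)$-competitive ratio at most
\[
\rho=1+\frac{1-\epsilon}{\epsilon}\,\frac{h-1}{k}.
\]
No deterministic online algorithm has a smaller ratio, and neither has any randomized online algorithm against an adaptive adversary.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:upper} and $f^h_{OPT}\ge\epsilon n$, a conservative algorithm satisfies
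\[
f^k_{ALG}-f^h_{OPT}=(1-\epsilon)\bigl(c^k_{ALG}-c^h_{OPT}\bigr)
\le(\rho-1)\epsilon n+2k\le(\rho-1)f^h_{OPT}+2k.
\]
On the sequences of Lemma~\ref{lem:lower}, $f^h_{OPT}=\epsilon(h+rk)$, while
$f^k_{ALG}\ge\epsilon rk+(1-\epsilon)r(h-1)=\rho\,\epsilon rk$. Now let $r\to\infty$.
\end{proof}

\section{Conclusions}
\label{sec:end}
The main theorem of~\cite{PS} comes down to two counts on $\sigma_\ell(m,M)$. At most $3m+1$ pages are live at any time, so the offline optimum pays only for the inputs. An online algorithm drops at least $M-k$ solutions in each generation but the last, and a fraction $m/M$ of them come back in expectation. This streamlines the original argument, though it does not offer a different reason for the theorem.

The Full-Cost proof also explains how the zero-in results relate to the classical ones. In a round of the Sleator--Tarjan adversary, an online algorithm that loads only on demand makes $k$ loads and the offline algorithm makes $k-h+1$. Zero-in pages remove the same amount from both numbers and leave the gap $h-1$ intact. Dividing this gap by the offline cost of a round gives the excess of the competitive ratio over $1$. That cost is $k-h+1$ in classical paging and $0$ in zero-in paging. With Full-Cost accounting the zero-in cost becomes $\epsilon k$, and the gap is weighted by $1-\epsilon$.

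\end{document}
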